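\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\title{The Price of Private Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The exponential mechanism is empirical risk minimization with an entropy
penalty, and on a finite class $\cH$ this penalty costs $\log|\cH|/\eps$.
The structural exponential mechanism of Moran and Yan (2026) reaches
infinite classes of Littlestone dimension $d$ by building its candidates
from the data. We ask whether a penalty fixed in advance can do the same,
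and what then takes the place of $|\cH|$.

We answer both questions for every class. A fixed penalty suffices. For
$\delta\le1/\mathrm{poly}(d/\eps)$ and datasets of size at most $1/\delta$,
its optimal cost is $\Theta(\log\tau_\cH(1/\delta)/\eps)$, where
$\tau_\cH(T)$ counts the behaviors of $\cH$ under $T$ adaptive queries. The
resulting mechanism is optimal among all private algorithms, class by class,
for sequential prediction and for selection with interactive users. It gives
a private Occam's razor that refines both the $\log|\cH|$ bound and the
$d\log(d/\delta)$ bound. Finally, on every class, private PAC learning
requires $\Omega(d/\eps)$ examples if it uses regularization, or the
structural exponential mechanism with the empirical score and any rank.
\end{abstract}

\section{Introduction}

Many learning algorithms follow one rule: minimize the training loss plus a
penalty chosen before the data arrive. Under pure differential
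privacy~\cite{DMNS}, this rule is well understood. The exponential
mechanism~\cite{MT} minimizes expected loss plus a relative entropy penalty
(see~\cite{HK}). It learns a finite class $\cH$ from $O(\log|\cH|)$
examples~\cite{KLNRS}, and with a suitable prior it is optimal for every
class~\cite{BNS}.

Approximate privacy permits learning exactly the classes of finite
Littlestone dimension $d$~\cite{ALBMM}. Suppressing the learning and privacy
parameters, Moran and Yan~\cite{MY} showed that $O(d\log d)$ examples
suffice. Stemmer and Tsfadia~\cite{ST} proved a matching worst-case lower
bound at inverse-polynomial $\delta$. In that regime, and at fixed accuracy,
Dharangutte and Sanyal~\cite{DS} and Yu, Deng, and Liu~\cite{YDL}
characterized the sample complexity of each class through the neighborhoods
of its realizable samples.

Moran and Yan compare their \emph{structural exponential mechanism} to
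structural risk minimization, since it adds a rank bonus to the score. It
also relies on a separate procedure that constructs the candidates from the
sample. Taking their comparison literally leads to three questions.
\begin{enumerate}
\item \textbf{Existence:} Does every Littlestone class have a fixed penalty
that makes risk minimization private and accurate?
\item \textbf{Price:} For a given class, what quantity replaces $\log|\cH|$?
\item \textbf{Reach:} Can a better penalty, or a better rank, learn some
class from far fewer than $d$ examples?
\end{enumerate}

We show that such a penalty exists, and we determine its optimal price up to
universal constants (Theorem~\ref{thm:price}). The price is the logarithm of
the largest number of leaves that $\cH$ reaches in a decision tree of depth
$1/\delta$. The answer to the third question is negative for every class
(Theorem~\ref{thm:barrier}). Thus Littlestone dimension gives the sample
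complexity of private regularization up to a logarithmic factor, even for
classes such as thresholds, where other private learners need only
$\widetilde O(\log^*d)$ examples~\cite{CLNSS}.

The upper bound has an algorithmic part and a combinatorial part. The first
is a \emph{maximum-evidence mechanism}, which runs the exponential mechanism
on whichever member of a fixed family of candidate sets has the largest
normalizing constant (Theorem~\ref{thm:mechanism}). The second builds this
family from a rank with branching about $\delta^{-1/2}$.

\section{Main Results}\label{sec:results}

Throughout, $\cH\subseteq\{0,1\}^\cX$ has Littlestone dimension
$1\le d<\infty$, and $0<\eps\le1$ and $0<\alpha,\beta,\delta<1$. Datasets
are sequences, and neighbors differ by inserting or deleting one entry.
Learners may be improper, and we make no claim about running time.

We identify an \emph{entry} with its loss function
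$z:\{0,1\}^\cX\to[0,1]$, assumed to take finitely many values. A labeled
example $(x,y)$ is the entry $z(h)=\mathbf1\{h(x)\ne y\}$. Write $\ell_S$
for the sum of the entries of $S$, and $P_S$ for the distribution of
$\cA(S)$.

\begin{definition}[Regularization]
A \emph{regularizer} is a function $\Psi$ from distributions on predictors
to $\mathbb R\cup\{+\infty\}$. An algorithm is a \emph{regularized
minimizer} for $\Psi$ if each $P_S$ attains the finite minimum
\[
\Phi(S)=\min_p\bigl(\E_{h\sim p}\ell_S(h)+\Psi(p)\bigr).
\]
The \emph{range} of $\Psi$ on $\cH$ is
$\sup_{h\in\cH}\Psi(\mathbf1_h)-\inf_p\Psi(p)$, where $\mathbf1_h$ is the
point mass at $h$.
\end{definition}

The range bounds the expectation of the \emph{excess loss}
$\ell_S(\cA(S))-\min_{h\in\cH}\ell_S(h)$ on every dataset.

Let $\tau_\cH(T)$ be the largest number of leaves reached by members of
$\cH$ in a decision tree of depth at most $T$ whose nodes query points of
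$\cX$. This is the thicket shatter function of Bhaskar~\cite{Bha}, a
relative of sequential covering numbers~\cite{RST} and of spanning
capacity~\cite{JLRSS}. For $T\ge d$ it satisfies~\cite{Bha}
\begin{equation}\label{eq:sauer}
2^d\le\tau_\cH(T)\le\min\{|\cH|,(T+1)^d\}.
\end{equation}

\subsection{The Optimal Price for Every Class}

\begin{theorem}[Price of private regularization]\label{thm:price}
Let $T\ge(8d/\eps)^4$ be an integer and let $\delta=1/T$. Consider
$(\eps,\delta)$-private algorithms on datasets of at most $T$ entries. Each
of the following quantities is
\[
\Theta\!\left(\frac{\log\tau_\cH(T)}{\eps}\right),
\]
with universal constants, and a single algorithm attains all three bounds.
\begin{enumerate}
\item \textbf{Range.} The infimum of the range on $\cH$ over private
regularized minimizers on labeled examples.
\item \textbf{Mistakes.} The infimum, over all private algorithms, of the
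worst-case value of
$\sum_t\Pr[\cA(z_1,\ldots,z_{t-1})\text{ errs on }z_t]$ on realizable
sequences of labeled examples.
\item \textbf{Interactive users.} The infimum, over all private algorithms,
of the worst-case expected excess loss when each entry is computed by a
decision tree of depth at most $T$.
\end{enumerate}
\end{theorem}

In the second item, each retrained predictor is private by itself. This is
weaker than privacy of the whole transcript, as studied in~\cite{San}. In
the third item, a user queries the predictor adaptively and then rates the
interaction, as in policy selection.

Bhaskar~\cite{Bha} identified the growth exponent of $\tau_\cH$ with
Shelah's $\omega$-rank. For a fixed infinite class and $\delta\to0$, the
three quantities are therefore $\Theta(r\log(1/\delta)/\eps)$, where $r$ is
this rank. Littlestone dimension, which is Shelah's $2$-rank, can be
arbitrarily larger than $r$.

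\subsection{A Private Occam's Razor}

The upper bound covers more general entries. A function $z$ has
\emph{width} $k$ if every predictor $h$ has a \emph{certificate}: a set $A$
of at most $k$ points such that $z(g)\ge z(h)$ whenever $g|_A=h|_A$. A
decision tree of depth $k$ has width $k$. A labeled example has width one.
So does a user who holds any number of examples and has loss one unless all
are classified correctly.

\begin{theorem}[A fixed private regularizer]\label{thm:upper}
Let $T\ge\max\{4,d^2,1/\delta\}$ be an integer. On datasets whose widths sum
to at most $T$, there is an $(\eps,\delta)$-private regularized minimizer
with range at most $24\log\tau_\cH(T)/\eps$ on $\cH$. With probability at
least $1-\beta$, its excess loss is at most
\[
\frac{24\log\tau_\cH(T)+\log(1/\beta)}{\eps}.
\]
On any $2T$ points, each possible output agrees with a member of $\cH$.
\end{theorem}

The induced class of losses can have infinite VC dimension. This already
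happens for singletons and users who hold many negative examples. For
ordinary examples we obtain the following.

\begin{corollary}[Private Occam's razor]\label{cor:pac}
Let $T_0=\lceil4d^2/(\alpha\eps\delta)\rceil$. Then $\cH$ has an
$(\eps,\delta)$-private $(\alpha,\beta)$-PAC learner with sample complexity
\[
O\!\left(\frac{\log\tau_\cH(T_0)+\log(1/\beta)}{\alpha\eps}\right).
\]
\end{corollary}

By~\eqref{eq:sauer}, this is never worse, up to constants, than the sample
bounds of~\cite{KLNRS} and~\cite{MY}. It can be much better than both. For
classes defined by equations of degree $\Delta$ in $p$ parameters, it
replaces a product $p\log\Delta\cdot\log(1/\delta)$ by a sum
(Appendix~\ref{app:poly}). It cannot improve on the exact characterizations
of~\cite{DS,YDL} in their regime. There it gives an explicit bound on their
parameters, and it also applies to all $\alpha,\eps,\delta$.

\subsection{Linear Dependence on Littlestone Dimension for Every Class}

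Call an algorithm \emph{$\delta$-Gibbs} if there is a rate $0<\gamma\le1$
with the following property. Whenever $S'$ is obtained by inserting $z$ into
$S$, the distribution $P_{S'}$ is within total variation $\delta$ of $P_S$
reweighted by $e^{-\gamma z}$. Every instance of the structural exponential
mechanism~\cite[Theorem~2]{MY} whose score counts correct labels is
$\delta$-Gibbs, whatever its rank and candidate sets
(Section~\ref{sec:barrier}).

\begin{theorem}[Lower bound for every class]\label{thm:barrier}
Let $n\ge1$ and $\delta\le10^{-5}/n$. Let $\cA$ be $(\eps,\delta)$-private
on samples of size at most $100n$. Suppose its expected population error is
at most $1/100$ for every realizable distribution and every sample size from
$n$ to $100n$. If $\cA$ is $\delta$-Gibbs or is a regularized minimizer,
then
\[
n>\frac{d}{100\eps}.
\]
The regularizer may be random, provided it is independent of the data.
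\end{theorem}

Random regularizers include report-noisy-max and objective perturbation.
Theorem~\ref{thm:upper} and the generalization bound~\eqref{eq:vc} match
this lower bound within a factor $O(\log(d/\delta))$. Feldman and
Xiao~\cite{FX} proved an $\Omega(d)$ bound for every class under pure
privacy. Their conclusion fails for general approximately private learners,
and Theorem~\ref{thm:barrier} shows that it survives for these two families.

\subsection{A Maximum-Evidence Mechanism}

Fix an output universe $\cU$, a weight $w:\cU\to[1,\infty)$ with finitely
many values, a set $Q_g\subseteq\cU$ for each $g\in\cU$, and a number
$\Gamma\ge1$. Write $w(C)=\sum_{h\in C}w(h)$. A set $C\subseteq\cU$ is
\emph{admissible} if
\[
w(C)\le\Gamma
\qquad\text{and}\qquad
w(C\cap Q_g)\le\frac\delta6\,w(g)\quad\text{for every }g\in\cU.
\]
None of these objects depends on the data. The \emph{evidence} of $C$ is
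$Z_S(C)=\sum_{h\in C}w(h)e^{-\eps\ell_S(h)}$. Admissible sets have at most
$\Gamma$ members, so $Z_S$ takes finitely many values on them.

\begin{algorithm}[H]
\caption{Maximum-evidence mechanism}\label{alg:main}
\begin{algorithmic}[1]
\State Choose an admissible set $C_S$ maximizing $Z_S$, breaking ties by a
fixed rule.
\State \Return $h\in C_S$ with probability $w(h)e^{-\eps\ell_S(h)}/Z_S(C_S)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Maximum-evidence mechanism]\label{thm:mechanism}
Fix a collection of datasets, and assume the following.
\begin{enumerate}
\item \textbf{Singletons.} Every one-element subset of $\cU$ is admissible.
\item \textbf{Domination.} Each dataset $S$ has an admissible set $K$ such
that every $h\in\cU\setminus K$ lies in $Q_g$ for some $g\in K$ with
$\ell_S(g)\le\ell_S(h)$.
\end{enumerate}
Then Algorithm~\ref{alg:main} is $(\eps,\delta)$-private on these datasets.
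It is a regularized minimizer with range at most $(\log\Gamma)/\eps$ on
$\cU$. With probability at least $1-\beta$, its loss is at most
$\min_\cU\ell_S+\log(\Gamma/\beta)/\eps$.
\end{theorem}

The algorithm never computes $K$. Earlier mechanisms that restrict attention
to high-scoring candidates appear in~\cite{CHS,DR}.

\section{Technical Overview}

\paragraph{Why maximizing evidence is private.}
Consider singletons on an infinite domain and samples of size at most $T$.
Give each singleton weight one and the zero predictor weight $6T/\delta$,
and let $Q_{\mathbf0}$ consist of all singletons. The mechanism keeps
$\mathbf0$ and the best $T$ singletons. Many of these are chosen
arbitrarily, but the arbitrary ones fit no better than $\mathbf0$ and
together have probability less than $\delta$. In general, domination forces
the maximizer to contain nearly all the evidence of every admissible set,
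including the maximizer for a neighboring dataset.

\paragraph{Choosing the rank.}
A step in rank costs about $\log(1/\delta)$. In~\cite{MY}, each step
accounts for one binary split of the class. We make each step account for a
split into $L\approx\sqrt T$ parts, using a finite form of Shelah's
$L$-rank~\cite{She}. The total cost then matches the logarithm of a number
of leaves. The shrinking query budgets, the witnesses, and the greedy
selection in Section~\ref{sec:littlestone} are adapted from~\cite{MY}. The
extraction of good families goes back to Malliaris and Shelah~\cite{MS}.

\paragraph{Lower bounds.}
A private algorithm needs about $\log(1/q)/\eps$ copies of an example to
start predicting a label that had probability $q$. Along a suitable branch
of a tree, these costs add up to the logarithm of the number of leaves,
divided by $\eps$. For Theorem~\ref{thm:barrier}, we show that regularized
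and Gibbs algorithms make a comparable number of mistakes in every order of
arrival. They therefore gain little from receiving examples in random order.

\section{Technical Preliminaries}

\subsection{Learning and Privacy}

Logarithms are natural. An algorithm is $(\eps,\delta)$-private if
$P_S(E)\le e^\eps P_{S'}(E)+\delta$ for all neighbors $S,S'$ and events $E$.
If $S$ and $S'$ differ by $j$ insertions or by $j$ deletions, iterating
gives
\begin{equation}\label{eq:group}
P_S(E)\le e^{\eps j}\bigl(P_{S'}(E)+\delta\min\{j,1/\eps\}\bigr).
\end{equation}
An $(\alpha,\beta)$-PAC learner has population error at most $\alpha$ with
probability at least $1-\beta$ on every distribution labeled by a member of
$\cH$. We make the usual measurability assumptions. If a class has at most
$\Pi$ labelings of any $2n$ points, then on $n$ independent
examples~\cite[Appendix~A3]{BEHW},
\begin{equation}\label{eq:vc}
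\Pr[\text{some member has error}>\alpha\text{ and empirical error}\le\alpha/2]
\le8\Pi e^{-\alpha n/16}.
\end{equation}

\subsection{Trees and Dimensions}

For a class $V$, write $V[h,A]=\{g\in V:g|_A=h|_A\}$. For a node $u$ of a
decision tree, let $V_u$ be the members of $V$ that reach $u$, and let $A_u$
be the points queried on the way. Any $L$ distinct predictors are separated
by a tree with $L$ leaves, and such a tree has depth less than $L$.

Fix an integer $L\ge2$. A \emph{$0$-round tree} is a leaf. An
\emph{$(s+1)$-round tree} is a decision tree with $L$ leaves, with an
$s$-round tree attached at each of them. Thus an $s$-round tree has $L^s$
leaves and depth at most $sL$.

\begin{definition}[$L$-ary dimension]
Let $\dim_LV$ be the largest $s$ such that $V$ reaches every leaf of some
$s$-round tree, with $\dim_L\emptyset=-1$.
\end{definition}

Then $\dim_2$ is Littlestone dimension, and $\dim_LV\ge1$ exactly when
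$|V|\ge L$. We use two operations on trees.
\begin{itemize}
\item \emph{Grafting.} If $\dim_LV_u\ge t$ at every leaf of an $s$-round
tree, then $\dim_LV\ge s+t$.
\item \emph{Pruning.} If $\dim_LV_u\ge t$ at $L$ pairwise incomparable nodes
of any decision tree, then $\dim_LV\ge t+1$. Indeed, keeping only the
queries at which their paths branch gives a tree with $L$ leaves and only
enlarges the classes $V_u$.
\end{itemize}
Pruning and induction show that $\dim_L$ is nonincreasing in $L$. In
particular, $\dim_L\cH\le d$. The next lemma is a quantitative form of the
relation between rank and growth in~\cite{Bha}.

\begin{lemma}[Dimension and growth]\label{lem:growth}
If $0\le D=\dim_LV<\infty$, then $\tau_V(LD)\ge L^D$, and
$\tau_V(t)\le L(Lt)^D$ for all $t\ge1$.
\end{lemma}
\begin{proof}
A $D$-round tree gives the first bound. For the second, induct on $D$. If
$D=0$, then $|V|<L$. Otherwise fix a tree of depth at most $t$, and call a
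node $u$ \emph{full} if $\dim_LV_u=D$. Ancestors of full nodes are full, and
by pruning the full nodes lie on at most $L-1$ paths from the root. Hence at
most $(L-1)t$ internal nodes are full. These nodes and their children form a
subtree with at most $Lt$ leaves. Each of them is a leaf of the original
tree or has dimension less than $D$, so at most $L(Lt)^{D-1}$ reached leaves
lie at or below it.
\end{proof}

\begin{lemma}[Change of scale]\label{lem:scale}
Let $T\ge\max\{4,d^2\}$, $L=\lfloor\sqrt T\rfloor$, and $D=\dim_L\cH$. Then
$D\log T\le3\log\tau_\cH(T)$. For every $T'\ge T$,
\[
\log\tau_\cH(T')\le6\,\frac{\log T'}{\log T}\,\log\tau_\cH(T).
\]
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:growth}, since $LD\le T\le L^3$.
If $|\cH|\le T$, then $\tau_\cH(T')=\tau_\cH(T)=|\cH|$. Otherwise $D\ge1$,
and $\log\tau_\cH(T')\le\log L+D\log(LT')\le2D\log T'$.
\end{proof}

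\section{Proof of the Maximum-Evidence Mechanism}

\begin{proof}[Proof of Theorem~\ref{thm:mechanism}]
Write $Z_S^*=Z_S(C_S)$.

\paragraph{Evidence outside the maximizer.}
Let $K$ be the dominating set for $S$, and let $C$ be any admissible set.
Charging each member of $C\setminus K$ to a member of $K$ that dominates it,
\[
Z_S(C\setminus K)\le\sum_{g\in K}w(C\cap Q_g)e^{-\eps\ell_S(g)}
\le\frac\delta6Z_S(K)\le\frac\delta6Z_S^*.
\]
Since $Z_S(K)\le Z_S(C_S)$, we have
$Z_S(K\setminus C_S)\le Z_S(C_S\setminus K)\le\delta Z_S^*/6$. Now
$C\setminus C_S\subseteq(C\setminus K)\cup(K\setminus C_S)$, so
\begin{equation}\label{eq:exchange}
Z_S(C\setminus C_S)\le\frac\delta3Z_S^*
\quad\text{for every admissible }C.
\end{equation}

\paragraph{Privacy.}
Let $S'$ be obtained by inserting $z$ into $S$. Every finite set satisfies
$e^{-\eps}Z_S(C)\le Z_{S'}(C)\le Z_S(C)$, and hence
$e^{-\eps}Z_S^*\le Z_{S'}^*\le Z_S^*$. For $h\in C_S\cap C_{S'}$,
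\[
\frac{P_S(h)}{P_{S'}(h)}=e^{\eps z(h)}\frac{Z_{S'}^*}{Z_S^*}
\in[e^{-\eps},e^\eps].
\]
Applying~\eqref{eq:exchange} to $S'$ and to $S$ gives
\[
P_S(C_S\setminus C_{S'})\le\frac{e^\eps Z_{S'}(C_S\setminus C_{S'})}{Z_S^*}
\le\frac{e^\eps\delta}3,
\qquad
P_{S'}(C_{S'}\setminus C_S)\le\frac{Z_S(C_{S'}\setminus C_S)}{Z_{S'}^*}
\le\frac{e^\eps\delta}3.
\]
Both are at most $\delta$, which proves privacy in both directions.

\paragraph{The regularizer.}
Set $\Psi(p)=\eps^{-1}\sum_hp(h)\log(p(h)/w(h))$ if $p$ is supported on an
admissible set, and $\Psi(p)=+\infty$ otherwise. Let $p$ be supported on an
admissible $C$, and let $p_C$ be proportional to $we^{-\eps\ell_S}$ on $C$.
Then
\[
\E_p\ell_S+\Psi(p)=\frac{\mathrm{KL}(p\|p_C)-\log Z_S(C)}\eps.
\]
Thus $P_S$ is a minimizer. The same identity with zero loss gives
$\Psi\ge-(\log\Gamma)/\eps$. Also $\Psi(\mathbf1_h)\le0$ for every
$h\in\cU$, which proves the range bound.

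\paragraph{Utility.}
Let $\ell^*=\min_\cU\ell_S$. Singletons are admissible, so
$Z_S^*\ge e^{-\eps\ell^*}$. The outputs with loss above $\ell^*+a$ therefore
have total probability at most $\Gamma e^{-\eps a}$.
\end{proof}

\section{Application to Littlestone Classes}\label{sec:littlestone}

We prove Theorem~\ref{thm:upper}. If $|\cH|\le T$, then $\tau_\cH(T)=|\cH|$,
and Theorem~\ref{thm:mechanism} applies with $\cU=K=\cH$, $w=1$,
$Q_g=\emptyset$, and $\Gamma=|\cH|$. Assume from now on that $|\cH|>T$, and
put
\[
L=\lfloor\sqrt T\rfloor,\qquad D=\dim_L\cH\ge1,\qquad
B=6TL,\qquad W=12TLB.
\]
Note that $(D+1)L\le2T$.

\paragraph{Universe and rank.}
For $0\le s\le D+1$, let
\[
F_s=\{h\in\{0,1\}^\cX:\dim_L\cH[h,A]\ge s
\text{ whenever }|A|\le2T-sL\}.
\]
Taking $A=\emptyset$ shows that $F_{D+1}=\emptyset$. Set
$\cU=F_0\supseteq\cH$. For $g\in\cU$, let $\rho(g)$ be the largest $s$ with
$g\in F_s$. Since $g\notin F_{\rho(g)+1}$, we can fix a \emph{witness} $A_g$
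with
\[
|A_g|\le2T-(\rho(g)+1)L,\qquad\dim_L\cH[g,A_g]\le\rho(g).
\]
The mechanism uses
\[
w(g)=W^{\rho(g)},\qquad
Q_g=\{h\in\cU[g,A_g]:\rho(h)<\rho(g)\},\qquad
\Gamma=2LW^D.
\]

\subsection{Basic Properties of the Rank}

A predictor $b$ is a \emph{center} of a family $G$ if, on every set of at
most $3T$ points, at least $L$ members of $G$ agree with $b$. A center of a
subfamily is also a center of $G$.

\begin{lemma}[Dimension decreases with rank]\label{lem:dim}
For $0\le s\le D$, we have $\dim_LF_s\le D-s$. For $g\in\cU$ and
$0\le s<\rho(g)$, we have $\dim_L(Q_g\cap F_s)\le\rho(g)-s$.
\end{lemma}

\begin{lemma}[Centers have higher rank]\label{lem:center}
Let $0\le s\le D$. Every center of a family $G\subseteq\cU\cap F_s$ belongs
to $\cU\cap F_{s+1}$.
\end{lemma}

\begin{lemma}[Large families have centers]\label{lem:large}
Let $t\ge0$. If $\dim_LG\le t$ and $|G|\ge LB^t$, then $G$ has a center.
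\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
Suppose that $|A|\le2T-(r+1)L$, that $\dim_L\cH[g,A]\le r$, and that
$s\le r$. We show that $\dim_LF_s[g,A]\le r-s$. The two claims then follow
by taking $(A,r)=(\emptyset,D)$ and $(A,r)=(A_g,\rho(g))$.

If the bound fails, there is an $(r-s+1)$-round tree in which each leaf $u$
is reached by some $h\in F_s[g,A]$. Since $|A\cup A_u|\le2T-sL$, the class
$\cH[h,A\cup A_u]$ has dimension at least $s$. It is contained in
$(\cH[g,A])_u$. Grafting gives $\dim_L\cH[g,A]\ge r+1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Let $b$ be a center. On any set of at most $2T$ points it agrees with a
member of $\cU$, so $b\in\cU$. Now let $|A|\le2T-(s+1)L$. Choose $L$ members
of $G$ that agree with $b$ on $A$, and separate them by a tree with $L$
leaves. If $h$ is the chosen member at leaf $u$, then $\cH[h,A\cup A_u]$ has
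dimension at least $s$ and is contained in $(\cH[b,A])_u$. Hence
$\dim_L\cH[b,A]\ge s+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
We may assume that $G$ is finite. Call a family \emph{good} if at each point
fewer than a $1/(6T)$ fraction of its members disagree with the majority. By
a union bound, the majority vote of a good family with at least $2L$ members
is a center. So assume that $G$ has no such subfamily.

We induct on $t$. The case $t=0$ is vacuous. For $t\ge1$, start with a
single leaf, and repeatedly split the leaf reached by the most members of
$G$ until there are $L$ leaves. The leaf being split has at least
$|G|/L\ge2L$ members, so it is not good. We can therefore split it so that
each child has at least $|G|/(6TL)\ge LB^{t-1}$ members. In the final tree,
some leaf $u$ has $\dim_LG_u\le t-1$, by grafting. By induction, $G_u$ has a
center.
\end{proof}

\subsection{Verifying the Conditions of the Mechanism}

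\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Singletons are admissible, because $w\le W^D$ and because $h\in Q_g$ implies
$w(h)\le w(g)/W\le\delta w(g)/6$.

Fix a dataset $S$. Taking unions of certificates shows that $\ell_S$ has
width $T$. For $s=D,D-1,\ldots,0$, let $K_s$ consist of those $h\in\cU$ of
rank $s$ for which no $g\in\bigcup_{r>s}K_r$ satisfies both $h\in Q_g$ and
$\ell_S(g)\le\ell_S(h)$. The set $K=\bigcup_sK_s$ dominates $\cU\setminus K$
by construction. We must show that it is admissible.

We claim that $K_s$ has no center. Suppose $b$ is one. By
Lemma~\ref{lem:center}, $b\in\cU$ and $\rho(b)>s$. Let $g=b$ if $b\in K$,
and otherwise let $g\in K$ dominate $b$. In either case $\rho(g)>s$, the
predictors $b$ and $g$ agree on $A_g$, and $\ell_S(g)\le\ell_S(b)$. The
union of $A_g$ and a certificate for $\ell_S(b)$ has at most $3T$ points, so
some $h\in K_s$ agrees with $b$ on it. Then $h\in Q_g$ and
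$\ell_S(h)\ge\ell_S(b)\ge\ell_S(g)$. This contradicts $h\in K_s$.

Lemmas~\ref{lem:dim} and~\ref{lem:large} now give
\[
|K_s|\le LB^{D-s},\qquad
|K_s\cap Q_g|\le LB^{\rho(g)-s}\quad(g\in\cU,\ s<\rho(g)).
\]
Since $B/W\le1/2$, it follows that
\[
w(K)\le LW^D\sum_{j\ge0}(B/W)^j\le\Gamma,\qquad
\frac{w(K\cap Q_g)}{w(g)}\le L\sum_{j\ge1}(B/W)^j\le\frac1{6T}\le\frac\delta6.
\]
Thus Theorem~\ref{thm:mechanism} applies. Finally, $2L\le T$ and
$W\le72T^3\le T^7$, so Lemma~\ref{lem:scale} gives
$\log\Gamma\le8D\log T\le24\log\tau_\cH(T)$. The last assertion of the
theorem is the definition of $\cU$.
\end{proof}

\subsection{PAC Learning}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
Let $n=\lceil c_0(\log\tau_\cH(T_0)+\log(1/\beta))/(\alpha\eps)\rceil$ for a
large constant $c_0$, and let $T=\max\{3T_0,n\}$. Run the algorithm of
Theorem~\ref{thm:upper} with parameters $(\eps/2,\delta/3)$ on the first $n$
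entries, or on all entries if there are fewer. An insertion changes this
prefix by at most one deletion followed by one insertion. The learner is
therefore $(\eps,\delta)$-private on inputs of every size.

Its possible outputs have at most $\tau_\cH(T)^2$ labelings of any $2n$
points. By Theorem~\ref{thm:upper} and~\eqref{eq:vc}, it suffices to show
that $\log\tau_\cH(T)+\log(1/\beta)$ is at most a sufficiently small
constant times $\alpha\eps n$. This is clear for the second term. For the
first, write $\alpha\eps n=x\log\tau_\cH(T_0)$, where $x\ge c_0$. Both
$\log\tau_\cH(T_0)$ and $1/(\alpha\eps)$ are at most $T_0$, so
$T\le xT_0^2$. Lemma~\ref{lem:scale} gives
\[
\log\tau_\cH(T)\le\frac{6(2+\log x)}x\,\alpha\eps n,
\]
which is small enough when $c_0$ is large.
\end{proof}

\section{Lower Bounds}

We first record the be-the-leader inequality~\cite{KV}, which Abernethy et
al.~\cite{AJLMT} combined with privacy to bound regret. Let $\cA$ be a
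regularized minimizer, and let $S'$ be obtained by inserting $z$ into $S$.
Substituting each minimizer into the other objective gives
\begin{equation}\label{eq:btl}
\E_{P_{S'}}z\le\Phi(S')-\Phi(S)\le\E_{P_S}z.
\end{equation}
If $\cA$ is private and $z$ is a labeled example, then also
$\E_{P_S}z\le e\,\E_{P_{S'}}z+\delta$. Insert the examples of a sample $S$
one at a time, in any order, each at its own position. Let $M$ be the sum of
the probabilities of erring on each example just before its insertion.
Summing the inequalities gives
\begin{equation}\label{eq:potential}
\Phi(S)-\Phi(\emptyset)\le M\le e\,(\Phi(S)-\Phi(\emptyset))+\delta|S|.
\end{equation}
If $S$ is realizable, then $\Phi(S)-\Phi(\emptyset)$ is at most the range.

\subsection{Optimality of the Price}

\begin{lemma}[Cost of an unlikely label]\label{lem:label}
Let $\cA$ be $(\eps,\delta)$-private, with $L\ge2$ and
$\delta\le\eps/(8L)$. Suppose $\cA(S)$ labels $x$ by $y$ with probability at
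most $q$, where $1/L\le q\le1-1/L$. Then appending
$\lfloor3\log L/\eps\rfloor$ copies of $(x,y)$ causes at least
$\log(1/q)/(15\eps)$ expected mistakes.
\end{lemma}
\begin{proof}
Let $p_j$ be the error probability after $j$ copies. Suppose first that
$q\ge1/16$. For $0\le j\le1/\eps$, inequality~\eqref{eq:group} gives
\[
p_j\ge\frac{1-q}e-\frac\delta\eps\ge\frac{1-q}5\ge\frac{\log(1/q)}{15}.
\]
If $q<1/16$, then for $0\le j\le\log(1/q)/(2\eps)$ it gives
$1-p_j\le q^{-1/2}\cdot2q\le1/2$. In both cases, all these integers $j$ are
less than the number of copies. Summing over them proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
For the upper bounds, use Theorem~\ref{thm:upper} with $T^2$ in place of
$T$. By Lemma~\ref{lem:scale}, the range is $O(\log\tau_\cH(T)/\eps)$. This
bounds the expected excess loss. It also bounds the mistakes,
by~\eqref{eq:potential} and $\delta|S|\le1$.

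For the lower bounds, let $L=\min\{|\cH|,\lfloor T^{1/4}\rfloor\}$ and
$D=\dim_L\cH\ge1$. Then $L\ge2$, $\delta\le\eps/(8L)$, and
\[
\log\tau_\cH(T)\le7D\log L.
\]
The last bound is immediate if $L=|\cH|$. Otherwise $L\ge8$ and $T\le L^5$,
and it follows from Lemma~\ref{lem:growth}.

\paragraph{Mistakes.}
Take a $D$-round tree whose leaves are all reached by $\cH$, and build a
sequence by descending it. At a node that queries $x$, consider the leaves
of the current round that lie below the node. Let $q_y$ be the fraction of
them below the edge labeled $y$. Then $1/L\le q_y\le1-1/L$ and $q_0+q_1=1$.
On the sequence built so far, the algorithm therefore predicts some label
$y$ with probability at most $q_y$. Append copies of $(x,y)$ as in
Lemma~\ref{lem:label}, and follow that edge.

Within each round the chosen fractions multiply to $1/L$. The expected
number of mistakes is thus at least $D\log L/(15\eps)$. The sequence is
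realizable, and its length $n'$ is at most $3DL\log L/\eps\le T$.

\paragraph{Range.}
Since $L/T\le1/512$, we have $\delta n'\le D\log L/(30\eps)$.
Applying~\eqref{eq:potential} to the same sequence shows that the range is
at least $D\log L/(30e\eps)$.

\paragraph{Interactive users.}
Let $b=\lfloor\log_2\tau_\cH(T)\rfloor\ge1$. By labeling the leaves of an
extremal tree, we obtain a map $\phi$ from predictors to $\{0,1\}^b$,
computed in depth at most $T$, with $\phi(\cH)=\{0,1\}^b$. Draw
$\sigma\in\{0,1\}^b$ uniformly. For each $i$, include $\lceil1/\eps\rceil$
copies of the entry $\mathbf1\{\phi_i(h)\ne\sigma_i\}$. Some member of $\cH$
has zero loss. By~\eqref{eq:sauer}, there are at most
$2d\log_2(T+1)/\eps\le T$ entries.

If the $i$th block is deleted, the output is independent of $\sigma_i$ and
fails that entry with probability $1/2$. By~\eqref{eq:group}, on the full
dataset it fails with probability at least $1/(2e^2)-\delta/\eps\ge1/20$.
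Hence some $\sigma$ gives expected excess loss at least $b/(20\eps)$.
\end{proof}

\subsection{From Random Order to Adversarial Order}\label{sec:barrier}

We first check that the structural exponential mechanism with score
$|S|-\ell_S$ is $\delta$-Gibbs. Its sensitivity parameter satisfies
$\Delta\ge1$, and we take $\gamma=\eps/(2\Delta)$. Let $S'$ be obtained by
inserting $z$ into $S$, and let $I$ be their set of common candidates. Moran
and Yan show that $P_S$ and $P_{S'}$ each put mass at most $\delta/2$
outside $I$~\cite[Section~5]{MY}. After reweighting by $e^{-\gamma z}$, the
distribution $P_S$ puts mass at most $e^\gamma\delta/2\le\delta$ there.
Conditioned on $I$, it coincides with $P_{S'}$ conditioned on $I$. The total
variation distance is therefore at most $\delta$.

\begin{lemma}[Comparing orders]\label{lem:order}
Let $\cA$ be $\delta$-Gibbs, or an $(\eps,\delta)$-private regularized
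minimizer with a possibly random regularizer. Let $M_1$ and $M_2$ be its
expected mistakes under two insertion orders of the same $N$ examples. Then
$M_1\le3M_2+15\delta N^2$.
\end{lemma}
\begin{proof}
For a fixed regularizer, sum~\eqref{eq:btl} along both orders. The total
loss measured just after the insertions in the first order is at most the
total loss measured just before the insertions in the second. Average this
inequality over the regularizer, and then apply privacy to each term. This
gives $M_1\le eM_2+\delta N$.

For a $\delta$-Gibbs algorithm, let $v(S,z)=\E_{P_S}e^{-\gamma z}$. If
$p=\E_{P_S}z$, then $v(S,z)=1-(1-e^{-\gamma})p$, and so
\[
\gamma p/2\le-\log v(S,z)\le\gamma p.
\]
Write $S+z$ for the sample after inserting $z$. By the Gibbs property,
\[
\bigl|v(S,z)\,v(S+z,z')-\E_{P_S}e^{-\gamma(z+z')}\bigr|\le\gamma\delta.
\]
The same holds with $z$ and $z'$ exchanged, and both products are at least
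$e^{-2}$. Exchanging two consecutive insertions thus changes the sum of the
terms $-\log v$ by at most $2e^2\gamma\delta\le15\gamma\delta$. At most
$N^2/2$ exchanges turn one order into the other. Hence
$\gamma M_1/2\le\gamma M_2+15\gamma\delta N^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Put $N=100n$, and suppose that $\eps N\le d$. Take a uniformly random branch
$(x_1,y_1),\ldots,(x_d,y_d)$ of a shattered tree of depth $d$. Draw
independent uniform indices $i_1,\ldots,i_N\in\{1,\ldots,d\}$, and let the
$t$th example be $(x_{i_t},y_{i_t})$.

In the first order, insert the examples by increasing index, breaking ties
by position. Fix a position $t$, and let $j$ be the number of earlier
positions with the same index. Condition on all the indices, write $i=i_t$,
and condition also on $y_1,\ldots,y_{i-1}$. This fixes $x_i$ and all
examples of smaller index, while $y_i$ remains a fair bit. Trained on those
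examples, $\cA$ errs on $(x_i,y_i)$ with probability $1/2$.
By~\eqref{eq:group}, after $j$ further insertions it errs with probability
at least $e^{-\eps j}/2-N\delta$. Since $\E j\le N/d\le1/\eps$, Jensen's
inequality gives
\[
\E M_1\ge N\left(\frac1{2e}-10^{-3}\right)>\frac N6.
\]

In the second order, insert the examples by position. Given the branch, they
are independent draws from a realizable distribution, so
$\E M_2\le n+N/100=N/50$. Lemma~\ref{lem:order} now gives
$N/6<0.06N+0.015N$, a contradiction.
\end{proof}

\appendix
\section{Classes Defined by Polynomial Equations}\label{app:poly}

\begin{corollary}
Let $\mathbb F$ be a field. For each $x\in\cX$, let $f_x$ be a polynomial
over $\mathbb F$ in $p$ variables of degree at most $\Delta$. The class of
predictors $x\mapsto\mathbf1\{f_x(a)=0\}$, for $a\in\mathbb F^p$, has an
$(\eps,\delta)$-private $(\alpha,\beta)$-PAC learner with sample complexity
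\[
O\!\left(\frac{p\log\frac{2p\Delta}{\alpha\eps\delta}+\log\frac1\beta}
{\alpha\eps}\right).
\]
\end{corollary}
\begin{proof}
We apply the zero-pattern argument of~\cite{RBG} to a tree of depth $t$. For
each reached leaf $u$, choose a parameter $a_u$ that reaches it. Let $g_u$
be the product of the polynomials on its path that do not vanish at $a_u$.
Order the leaves lexicographically. Then $g_u(a_u)\ne0$, while $g_u(a_v)=0$
for $u<v$, because of the query at which the two paths separate. The $g_u$
are therefore linearly independent. They have degree at most $t\Delta$, so
$\tau_\cH(t)\le(t\Delta+1)^p$. Taking $t=d$ shows that $d$ is at most
polynomial in $p\Delta$. Now apply Corollary~\ref{cor:pac}.
\end{proof}

Over an infinite field, such a class can have
$d\ge p\lfloor\log_2\Delta\rfloor$. To see this, restrict each parameter to
$\Delta$ values and test each bit of its index by a univariate polynomial.
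The bound in terms of Littlestone dimension then contains the product
$p\log\Delta\cdot\log(1/\delta)$.

\end{document}
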